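# CONCENTRATION FUNCTIONS, INCOMPARABLE SETS AND THE EFFICIENCY OF ML-ESTIMATION UNDER ORDER RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

The levels of the ML-density estimator under an order restriction are the slopes of the least concave majorant of an empirical concentration function. We ask how much this majorant, regarded as an estimator of its theoretical counterpart, can be improved in maximal sup-norm risk. For every order on $N$ points and every sample size, the possible gain is at most a constant times $(\log N)^{3/2}$, provided no greatest point carries more than half of the dominating measure. We construct orders for which this gain is attained. For coordinatewise decreasing densities on the unit cube in dimension $d\ge3$, bounded by a fixed $B\ge2$, we show that the minimax rate is exactly $n^{-1/d}(\log n)^{-(d-1)/d}$, whereas the majorant has rate $n^{-1/d}$.

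*AMS subject classifications.* Primary 62G07; secondary 62C20, 06A07.

*Key words and phrases.* Excess mass, least concave majorant, minimax lower bounds, nonsmooth functionals, partial orders, silhouette.

## 1. Introduction.

This paper studies how far the concentration function of the ML-density estimator (MLE) under order restrictions is from being optimal. Polonik (1998) showed that, for an arbitrary order, the levels of the MLE are the slopes of one concave curve $\tilde F_n^*$. This curve estimates $\tilde F^*(l)$, the largest probability that fits into volume $l$. Its Legendre transform is the empirical excess mass of Hartigan (1987) and Müller and Sawitzki (1991). We compare the maximal sup-norm risk $r_n$ of $\tilde F_n^*$ with the minimax risk $R_n$. Since the representation holds for all orders, we look for a comparison that is uniform in the order.

The two extreme orders are understood. Under a total order $\tilde F_n^*$ is the concave majorant of the empirical distribution function. It converges at rate $n^{-1/2}$, and it is asymptotically minimax [Kiefer and Wolfowitz (1976)].

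Under the trivial order on $N$ points the problem contains that of estimating the $L_1$-distance to the uniform distribution. If $n$ is at least $N$ and polynomial in $N$, the MLE of this distance has risk of order $(N/n)^{1/2}$, and the best estimator gains a factor $(\log N)^{1/2}$ [Valiant and Valiant (2011), Jiao, Han and Weissman (2018)]. Han, Jiao and Weissman (2018) obtain the same gain for the whole sorted probability vector.

Less is known between these extremes. Butucea, Mougeot and Tribouley (2007) improve on plug-in estimators of the excess mass by a logarithmic factor, under smoothness rather than order assumptions. Rubinfeld and Vasilyan (2020) give upper and lower bounds, which do not match, for estimating the distance to uniformity of a monotone distribution on the Boolean cube. The maximal inequalities of Han (2021) give $r_n=O(n^{-1/d})$ for bounded monotone densities in dimension $d\ge3$. We know of no earlier comparison of $r_n$ and $R_n$ for general orders.

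Our main result is that, over all sample sizes and all ordered spaces with at most $N$ points which satisfy the mild condition (A) below,
$$\sup\ r_n/R_n\ \asymp\ (\log N)^{3/2}.$$
One half of this statement is a minimax lower bound valid for every such order. The other half is an example, which shows that an order restriction can make the MLE less efficient than it is in the unrestricted problem above, by a full factor $\log N$. We also find the exact minimax rate for bounded coordinatewise decreasing densities in dimension $d\ge3$.

The lower bound is proved without computing either risk. Large antichains are a familiar obstacle to isotonic estimation [Han, Wang, Chatterjee and Samworth (2019)]. We use a converse. If *some* estimator is accurate, then there is no heavy family of small, mutually incomparable sets. It follows that every upper set can be located by a short binary search, and this controls the empirical process which drives $\tilde F_n^*$.

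Section 2 contains the definitions and the main theorems. The two examples are presented in Section 3. Section 4 relates the minimax risk to the geometry of the order. A summary and some remarks follow in Section 5, and the proofs are collected in Section 6.

## 2. The concentration function of the MLE.

Let $(\mathscr X,\nu)$ be a measure space with a partial order $\preceq$. A set $C$ is an *upper set* if $x\in C$ and $x\preceq y$ imply $y\in C$. Let $\mathscr C$ be the class of measurable upper sets, and let $\mathscr F_{\mathscr C}$ be the class of all $\nu$-densities which are increasing for $\preceq$. We observe $n$ i.i.d. points from a distribution $F$ with density $f\in\mathscr F_{\mathscr C}$, and $F_n$ is their empirical measure. For $l\ge0$ put
$$\tilde F(l)=\sup\{F(C):C\in\mathscr C,\ \nu(C)\le l\},\qquad \tilde F_n(l)=\sup\{F_n(C):C\in\mathscr C,\ \nu(C)\le l\}.$$
Their least concave majorants are denoted by $\tilde F^*$ and $\tilde F_n^*$. The first is the integral of the decreasing rearrangement of $f$. By Theorem 5.3 of Polonik (1998), the second is the same functional of the MLE, on finite spaces and on the cube.

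For a model $\mathscr F\subset\mathscr F_{\mathscr C}$ define
$$r_n(\mathscr F)=\sup_{f\in\mathscr F}\mathbb E\|\tilde F_n^*-\tilde F^*\|_\infty,\qquad R_n(\mathscr F)=\inf_{\hat G}\sup_{f\in\mathscr F}\mathbb E\|\hat G-\tilde F^*\|_\infty,$$
where $\hat G$ runs through all, possibly randomized, estimators. If $\mathscr F$ is omitted, the full model $\mathscr F_{\mathscr C}$ is meant.

It is convenient to work with the excess mass functions
$$E(\lambda)=\int(f-\lambda)_+\,d\nu,\qquad E_n(\lambda)=\sup_{C\in\mathscr C}\{F_n(C)-\lambda\nu(C)\},\qquad\lambda\ge0.$$
We have $E(\lambda)=\sup_l\{\tilde F^*(l)-\lambda l\}$ and $\tilde F^*(l)=\inf_\lambda\{E(\lambda)+\lambda l\}$, and likewise for the empirical pair. Neither transformation increases sup-norm distances. Hence *$r_n$ is also the maximal sup-norm risk of $E_n$, and $R_n$ is the minimax risk for estimating $E$.* We use this form throughout.

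By a *finite ordered space* we mean a partially ordered set of $N\ge2$ points with arbitrary weights $0<\nu(x)<\infty$. Quasi-orders are covered by merging equivalent points, which changes neither risk. To exclude models that are close to a single density we use the following condition.

(A) *There is no greatest element $x$ with $\nu(x)>\nu(\mathscr X)/2$.*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, except in Theorem 3.2 and its proof.

**THEOREM 2.1.** *For every finite ordered space with $N$ points and every $n\ge1$,*
$$r_n\lesssim(\log N)^{3/2}\,(R_n+n^{-1/2}).\tag{2.1}$$
*If* (A) *holds, then $R_n\gtrsim n^{-1/2}$, and hence $R_n\gtrsim r_n/(\log N)^{3/2}$.*

No bound on the densities and no relation between $n$ and $N$ is assumed. The factor cannot be reduced.

**THEOREM 2.2.** *For $N\ge2$, the supremum of $r_n/R_n$ over all $n$ and all finite ordered spaces with at most $N$ points which satisfy* (A) *is of exact order $(\log N)^{3/2}$.*

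## 3. Examples.

**3.1. *A least favorable order.*** Fix an integer $J\ge1$. Consider a rooted tree with generations $0,\dots,J$, in which each vertex before generation $J$ has 16 *high* and 16 *low* children. The generation of $v$ is written $|v|$.

Put $u\preceq v$ if $v$ lies in the subtree of a high child of $u$, and $v\preceq u$ if $v$ lies in the subtree of a low child of $u$. These relations generate a partial order, since listing recursively the low subtrees, the root and the high subtrees respects all of them.

Take $k$ mutually incomparable copies of the tree and add a greatest element $\top$. Let
$$k=2^{64J},\qquad\nu(\top)=1,\qquad\nu(v)=k^{-1}16^{-2|v|},\qquad n=4kJ\,16^{2J}.\tag{3.1}$$
The trees have total measure $\sum_{j\le J}8^{-j}\in(1,8/7)$, so (A) holds. The number of points satisfies $2^{69J}\le N\le2^{70J}$.

**THEOREM 3.1.** *For this space, the sample size in* (3.1) *and all sufficiently large $J$,*
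$$r_n\asymp J^{1/2}\,16^{-J},\qquad R_n\asymp J^{-1}\,16^{-J}.$$

Each generation adds the same amount to the bias of $E_n$, much as each scale contributes equally in the matching problem of Ajtai, Komlós and Tusnády (1984). Polynomial approximation reduces each contribution by a factor $J^{1/2}$, as it does without an order. The remaining factor $J$ comes from the order. If $f(u)$ is close to $\lambda$, then at every descendant of $u$ the kink of $(x-\lambda)_+$ lies near an endpoint of the range of plausible values, or outside that range. Polynomials approximate better near endpoints, and the contributions of the generations become summable.

**3.2. *Coordinatewise monotone densities.*** Let $\mathscr X=[0,1)^d$ with Lebesgue measure, and let $x\preceq y$ mean that $x_i\ge y_i$ for all $i$. Write $\mathscr D_B$ for the coordinatewise decreasing densities bounded by $B$.

**THEOREM 3.2.** *Let $d\ge3$ and $2\le B<\infty$. For all sufficiently large $n$, with constants depending only on $d$ and $B$,*
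$$r_n(\mathscr D_B)\asymp n^{-1/d},\qquad R_n(\mathscr D_B)\asymp n^{-1/d}(\log n)^{-(d-1)/d}.$$

The optimal estimator writes $E$ as a telescoping sum over dyadic histograms and uses a different polynomial degree for each difference.

## 4. Incomparable sets and the minimax risk.

We write $\rho=R_n(\mathscr F)+n^{-1/2}$. The first lemma is a version of the moment matching bound of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Jiao, Han and Weissman (2018). We need it for cells of every size.

**LEMMA 4.1.** *Let $\lambda,\delta>0$, and let $A_1,\dots,A_k$ be disjoint sets with $\delta\le\lambda\nu(A_i)\le2\delta$. Let $g\ge0$ equal $\lambda$ on their union, and put $g_\theta=g+\lambda\sum_i\theta_i\mathbf 1_{A_i}$. Suppose that $1\le\int g_\theta\,d\nu\le11$ and $g_\theta/\int g_\theta\,d\nu\in\mathscr F$ for all $\theta\in[-\frac13,\frac13]^k$. Then, with $\kappa=\log(ek)$:*

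(i) $k\delta\lesssim\rho\{(n\delta\kappa)^{1/2}+\kappa\}$;

(ii) $k\delta\lesssim\rho\{1+\kappa/(j+1)\}$ *if $n\delta\le2^{-j}$ for an integer $j\ge0$.*

Now let the space be finite, let $\mathscr F=\mathscr F_{\mathscr C}$, and put $\beta=\log(eN)$. Write ${\uparrow}x=\{y:x\preceq y\}$, ${\downarrow}x=\{y:y\preceq x\}$ and ${\uparrow}W=\bigcup_{x\in W}{\uparrow}x$. A set $W$ is *order convex* if $x\preceq y\preceq z$ and $x,z\in W$ imply $y\in W$. Fix $\lambda>0$, let $\mu=\lambda\nu$, and define
$$p_W^+(x)=\mu(W\cap{\uparrow}x),\qquad p_W^-(x)=\mu(W\cap{\downarrow}x).$$

**LEMMA 4.2.** *There is an absolute constant $K\ge1$ with the following property. If $W$ is order convex, $\mu({\uparrow}W)\le5$ and $\min(p_W^+,p_W^-)\le\delta$ on $W$, then*
$$\mu(W)\le K\rho\{(n\delta\beta)^{1/2}+\beta\log(e\beta)\}.\tag{4.1}$$

Thus, if $R_n$ is small, every such set $W$ of sufficiently large measure contains a point with substantial mass both above and below it. Asking whether this point belongs to an unknown upper set is informative whatever the answer. Searching an order by means of central elements goes back to Linial and Saks (1985). Here their existence is deduced from the existence of a good estimator.

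## 5. Summary and final remarks.

SUMMARY. On finite ordered spaces satisfying (A), the concentration function of the MLE is minimax up to a factor of order $(\log N)^{3/2}$, and no smaller factor works for all orders. For the model $\mathscr D_B$ with $d\ge3$ and $B\ge2$, the exact factor is $(\log n)^{1-1/d}$.

FINAL REMARKS. (a) On infinite spaces there is no general bound with $\log n$ in place of $\log N$. On $[0,1]$ with Lebesgue measure, let $x\preceq y$ mean that $y-x$ is a nonnegative rational. Local averages of any $f\in\mathscr F_{\mathscr C}$ are increasing, so $f$ is a.e. equal to an increasing function and $R_n\lesssim n^{-1/2}$. But the sample lies in a countable upper set, so $E_n\equiv1$ and $r_n=1$. In this example the MLE does not exist.

(b) If quasi-orders are allowed, Theorem 3.1 can be realized with counting measure. Replace each point $x$ by $k16^{2J}\nu(x)$ equivalent points. The logarithm of the number of points remains of order $J$.

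(c) Theorem 3.2 does not cover $d=2$. Also, all our results concern the concentration function and make no claim about the risk of the MLE as a density estimator.

## 6. Proofs.

Standard concentration and maximal inequalities are taken from Boucheron, Lugosi and Massart (2013), and the theorems of Jackson and Bernstein from DeVore and Lorentz (1993).

**PROOF OF LEMMA 4.1.** Since $\delta\le11$, we have $\delta\lesssim\rho(n\delta)^{1/2}$, and in case (ii) we have $\delta\le\rho$. We may therefore assume that $k$ exceeds a large absolute constant.

Put $G=\int g_\theta\,d\nu$, $f=g_\theta/G$ and
$$T(\theta)=\int(g_\theta-\lambda)_+\,d\nu=T(0)+\sum_i\lambda\nu(A_i)(\theta_i)_+.$$
Suppose we observe a Poisson process of intensity $2ng_\theta$, with $M$ points, and let $\bar G=M/(2n)$. Take a $[0,1]$-valued estimator $\hat E$ with maximal risk at most $\rho$. If $M\ge n$, apply it to $n$ randomly chosen points and put $\hat T=\bar G\hat E(\lambda/\bar G)$. Otherwise put $\hat T=0$.

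The map $u\mapsto uE(\lambda/u)=\int(uf-\lambda)_+\,d\nu$ is 1-Lipschitz and equals $T(\theta)$ at $u=G$. Also $\mathbb P(M<n)\le2/n$. Hence
$$\mathbb E|\hat T-T(\theta)|\le G\rho+\mathbb E|\bar G-G|+2G/n\lesssim\rho.\tag{6.1}$$

For each $L\ge1$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy $\int u_+\,d(\pi_1-\pi_0)\gtrsim1/L$. This is the dual form of Bernstein's theorem on the approximation of $|u|$ [Cai and Low (2011), Lemma 1]. Consider the two priors under which the $\theta_i/a$ are i.i.d. with law $\pi_0$ or $\pi_1$, where
$$\begin{aligned}a&=\tfrac15\min\{1,(\kappa/n\delta)^{1/2}\},&L&=\lceil8\kappa\rceil&&\text{in case (i)},\\ a&=\tfrac15,&L&=\lceil8\kappa/(j+1)\rceil&&\text{in case (ii)}.\end{aligned}$$

The cell counts are sufficient. The $i$th count is Poisson with mean $m_i(1+\theta_i)$, where $m_i\le4n\delta$. Relative to the Poisson law with mean $m_i$, the likelihood ratios at $\theta_i=au$ and $\theta_i=au'$ have inner product $\exp(m_ia^2uu')$.

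Put $z=4n\delta a^2$ and $q=ez/L$. Then $q\le1/2$ in case (i) and $q\le2^{-j-1}$ in case (ii). Expanding the exponential shows that the squared $L_2$-distance of the two mixed likelihood ratios is at most
$$4\sum_{r>L}z^r/r!\le4q^L\le4\cdot2^{-8\kappa}.$$
So the total variation distance between the two laws of all the counts is at most $k2^{-4\kappa}\le1/16$.

The prior means of $T$ differ by $D\gtrsim ak\delta/L$. The prior standard deviations are at most $2a\delta\sqrt k$, which is at most $D/16$ for large $k$, because $L\le9\kappa$. Decide between the priors according to which mean is closer to $\hat T$. By the inequalities of Chebyshev and Markov and by (6.1), each error probability is at most $1/16+O(\rho/D)$. Their sum is at least $15/16$. Thus $D\lesssim\rho$, that is, $k\delta\lesssim\rho L/a$. This gives both assertions. □

**PROOF OF LEMMA 4.2.** We may assume $\delta\le1$, since $\rho\sqrt n\ge1$ and $\mu(W)\le5$.

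*Step 1: one scale.* Suppose that $\max(p_W^+,p_W^-)\le\eta\le2$ on $W$. The set
$$W'=\{x\in W:\max(p_W^+(x),p_W^-(x))\le\eta/2\}$$
is order convex. We claim that
$$\mu(W\setminus W')\lesssim\begin{cases}\rho\{(n\eta\beta)^{1/2}+\beta\}&\text{always},\\ \rho\{1+\beta/(j+1)\}&\text{if }n\eta\le2^{-j}.\end{cases}\tag{6.2}$$

We use a random construction in the spirit of Talagrand (1996). Form $S\subset W$ by including each $y$ independently with probability $\mu(y)/(2\eta)$. For $y\in S$ let
$$B_y=\{x\in W:S\cap{\uparrow}x=\{y\}\}.$$
Since $B_y\subset W\cap{\downarrow}y$, we have $\mu(B_y)\le\eta$. The set $S\cap{\uparrow}x$ shrinks as $x$ increases. Therefore points in different sets $B_y$ are incomparable, and any union of these sets is order convex.

If $p_W^+(x)>\eta/2$, then $P=p_W^+(x)/(2\eta)$ lies in $(\frac14,\frac12]$, and $x$ belongs to some $B_y$ with probability at least $P(1-P)\ge1/8$. The same construction with the order reversed applies to the points with $p_W^-(x)>\eta/2$. So there is a family of sets $B_y$ with the stated properties and total measure at least $\mu(W\setminus W')/16$.

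Merge these sets greedily into groups with measure in $[\eta,2\eta]$, discarding a remainder of measure less than $\eta$. Fix a maximal element $x^*$ of $\mathscr X$ and also discard the group containing it, if there is one. The remaining groups $A_1,\dots,A_k$ satisfy $0\le k\le N$ and
$$\mu(W\setminus W')\le16(2k+3)\eta.$$

With $A=\bigcup A_i$ put
$$g=\lambda\mathbf 1_A+2\lambda\mathbf 1_{({\uparrow}A)\setminus A}+\mathbf 1_{\{x^*\}}/\nu(x^*).$$
Since $A$ is order convex, $({\uparrow}A)\setminus A$ is an upper set. Since the $A_i$ are mutually incomparable, each $g_\theta$ is increasing. Its integral lies in $[1,11]$. If $k\ge1$, Lemma 4.1 now gives (6.2). If $k=0$, use $\eta\lesssim\rho(n\eta)^{1/2}$, and $\eta\le\rho$ when $n\eta\le1$.

*Step 2: all scales.* Suppose that $\max(p_W^+,p_W^-)\le2\delta$ on $W$. Apply Step 1 to $W,W',W'',\dots$ with $\eta=2\delta,\delta,\delta/2,\dots$, and stop once $\eta\le1/(nN)$. Each remaining point has measure at most $\eta$, so the remaining set has measure at most $1/n$.

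The steps with $n\eta\ge\beta$ contribute a geometric sum of order at most $\rho(n\delta\beta)^{1/2}$. There are $O(\log(e\beta))$ steps with $1<n\eta<\beta$, each contributing $O(\rho\beta)$. The other steps contribute at most a constant times
$$\rho\sum_{0\le j\le\log_2N}\Big(1+\frac{\beta}{j+1}\Big)\lesssim\rho\beta\log(e\beta).$$
This proves (4.1) in the present case.

*Step 3: the general case.* The set $V=\{x\in W:p_W^+(x)\le\delta\}$ is order convex, and
$$\int_Vp_V^-\,d\mu=\int_Vp_V^+\,d\mu\le\delta\mu(V).$$
Hence the order convex set $\{x\in V:p_V^-(x)\le2\delta\}$ has at least half the measure of $V$, and Step 2 applies to it. The set $\{x\in W:p_W^-(x)\le\delta\}$ is treated in the same way. Together with $V$ it covers $W$. □

**PROOF OF THEOREM 2.1.** Put $\sigma=5K\rho\beta\log(e\beta)$ and $\delta_0=16\beta/n$. Since $r_n\le1$, in proving (2.1) we may assume that $\rho\beta^{3/2}$ is so small that $\sigma<1$ and $\delta_0\le1$. For $\delta=\delta_0$ the right-hand side of (4.1) is at most $\sigma$.

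*Step 1: reduction to one level.* We have $E(\lambda)-E_n(\lambda)\le(F-F_n)\{f>\lambda\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\sup(E-E_n)\lesssim n^{-1/2}$.

The function $E_n$ is convex and decreasing. The function $E$ is linear between consecutive elements of $\{0\}\cup f(\mathscr X)$ and vanishes beyond the last. So $\sup(E_n-E)$ is attained at one of these at most $N+1$ levels. Changing one observation changes $E_n(\lambda)$ by at most $1/n$. The bounded differences inequality thus yields
$$\mathbb E\|E_n-E\|_\infty\le\sup_{\lambda\ge0}\{\mathbb EE_n(\lambda)-E(\lambda)\}+O\big((\beta/n)^{1/2}\big).$$

The bias is zero at $\lambda=0$. Fix $\lambda>0$ and put $\mu=\lambda\nu$, $\Gamma=\{f>\lambda\}$ and $U=\{f>\lambda/2\}$. Then $U$ is an upper set and $\mu(U)\le2$.

Couple the sample with a Poisson process $\Pi$ of intensity $nF$ by adding or deleting observations, so that $\mathbb E\max_A|\Pi(A)/n-F_n(A)|\le n^{-1/2}$. Let $H=\Pi/n-\mu$. We have $\mathbb EH(\Gamma)=E(\lambda)$, and every set attaining $E_n(\lambda)$ has $\mu(C)\le1$. Therefore, with $C$ running through upper sets,
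$$\mathbb EE_n(\lambda)-E(\lambda)\le n^{-1/2}+\mathbb E\max_{\mu(C)\le1}H(C\setminus U)+\mathbb E\max_{C\subset U}\{H(C)-H(\Gamma)\}.\tag{6.3}$$

*Step 2: outside $U$.* We use a greedy encoding, as in the container method of Kleitman and Winston (1982). Let $\mu(C)\le1$ and start with $V=U$. As long as some $x\in C$ has $\mu({\uparrow}x\setminus V)>\delta_0$, replace $V$ by $V\cup{\uparrow}x$. If this stops after $m$ steps, then $V\subset U\cup C$, $\mu(V)\le3$ and $\mu(V\setminus U)\ge m\delta_0$. Moreover,
$$C\setminus V\subset W:=\{x\notin V:\mu({\uparrow}x\setminus V)\le\delta_0\}.$$

Both $V$ and $V\cup W$ are upper sets, so $W$ is order convex. If $\mu(W)\le2$, Lemma 4.2 gives $\mu(W)\le\sigma$. The case $\mu(W)>2$ cannot occur. Indeed, deleting minimal points of $W$ one at a time, each of measure at most $\delta_0\le1$, would produce a set with measure in $(1,2]$ whose union with $V$ is still an upper set. Lemma 4.2 would bound this measure by $\sigma<1$.

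Let $D=(V\setminus U)\cup W$. Since $V\setminus U\subset C\setminus U\subset D$, we have $H(C\setminus U)\le H(D)+\sigma$. Since $F(D)\le\mu(D)/2$,
$$\mathbb Ee^{nH(D)}=e^{n(e-1)F(D)-n\mu(D)}\le e^{-n\mu(D)/8}\le N^{-2m}.$$
At most $N^m$ sets $D$ arise in $m$ steps. By Jensen's inequality, $\mathbb E\max_DH(D)\le n^{-1}\log\sum_mN^{-m}\le1/n$. So the first maximum in (6.3) has expectation at most $\sigma+1/n$.

*Step 3: inside $U$.* Couple $\Pi$ with a Poisson process $\Pi'$ of intensity $n\mu$ on $U$, such that $\Pi'\le\Pi$ on $\Gamma$ and $\Pi'\ge\Pi$ on $U\setminus\Gamma$. With $Z=\Pi'/n-\mu$,
$$H(C)-H(\Gamma)=H(C\setminus\Gamma)-H(\Gamma\setminus C)\le Z(C)-Z(\Gamma).$$
As $\mathbb EZ(\Gamma)=0$, it remains to bound $\mathbb E\max_{C\subset U}Z(C)$. For a family of at most $e^h$ sets $A$ with $\mu(A)\le s$, Bernstein's maximal inequality gives
$$\mathbb E\max_AZ(A)\le(2sh/n)^{1/2}+h/n.\tag{6.4}$$

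We locate $C$ by a deterministic search. Its states are pairs $(I,W)$ with $I\subset C\subset I\cup W$ and $W$ order convex, and it starts at $(\varnothing,U)$. Choose, by a fixed rule, a point $x\in W$ maximizing $\min(p_W^+,p_W^-)$, and ask whether $x\in C$. If so, move $W\cap{\uparrow}x$ from $W$ to $I$. If not, delete $W\cap{\downarrow}x$ from $W$. By Lemma 4.2, whenever $\mu(W)>s\ge\sigma$, either answer reduces $\mu(W)$ by at least
$$s^2/(2K^2\rho^2n\beta).$$

Let $s_j=2^{1-j}$, and let $j^*$ be the largest $j$ with $s_j\ge\max(\sigma,1/N)$. Then $j^*\lesssim\beta$. For $j\le j^*$ let $(I_j,W_j)$ be the first state with $\mu(W)\le s_j$. It is reached after at most
$$h_j:=\sum_{i=1}^j\big(1+2K^2\rho^2n\beta/s_i\big)\lesssim\rho^2n\beta/s_j$$
questions. So, as $C$ varies, the history up to this state takes at most $2^{h_j}$ values.

Since $I_j\setminus I_{j-1}\subset W_{j-1}$ and $s_j\ge\sigma\ge\rho\beta$, inequality (6.4) gives
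$$\mathbb E\max_CZ(I_j\setminus I_{j-1})\lesssim\rho\beta^{1/2}+\rho^2\beta/s_j\lesssim\rho\beta^{1/2}.$$
The sum over $j\le j^*$ is $O(\rho\beta^{3/2})$.

The remainder $C\setminus I_{j^*}$ lies in $W_{j^*}$. If $\sigma\ge1/N$, then $Z(C\setminus I_{j^*})\le Z(W_{j^*})+2\sigma$, and $\mathbb E\max_CZ(W_{j^*})\lesssim\rho\beta^{1/2}$ by (6.4). If $\sigma<1/N$, apply (6.4) with $s=2/N$ and $h=N$. Since then $N<1/\sigma\le\sqrt n$, the result is $O(n^{-1/2})$. As $\sigma\lesssim\rho\beta^{3/2}$, this proves (2.1).

*Step 4: the parametric term.* Under (A) some maximal element $x$ has $\nu(x)\le\nu(\mathscr X)/2$. For $p\in[\frac12,\frac34]$, give probability $p$ to $x$ and spread the rest proportionally to $\nu$. The density belongs to $\mathscr F_{\mathscr C}$, and $E(1/\nu(\mathscr X))=p-\nu(x)/\nu(\mathscr X)$. Estimating this value amounts to estimating a binomial parameter, so $R_n\gtrsim n^{-1/2}$. □

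**Tools for the two estimators.** To bound $R_n$ from above we may use a Poisson sample of intensity $nF/2$. Its size exceeds $n$ with probability at most $2/n$, and estimators can be clipped to $[0,1]$.

Let $Y$ be Poisson with mean $mx$. For a polynomial $P$, obtain $\hat P(Y)$ by replacing each power $x^r$ by $Y(Y-1)\cdots(Y-r+1)/m^r$. Define $c_r$ by $\sum_rc_rs^r/r!=e^{-sx}(1+s/m)^Y$. The product of two such generating functions has expectation $e^{xss'/m}$. Hence the $c_r$ are orthogonal, $c_0=1$, and
$$\hat P(Y)=\sum_rP^{(r)}(x)\,c_r/r!,\qquad\mathbb Ec_r^2=r!\,(x/m)^r.\tag{6.5}$$
In particular, $\hat P(Y)$ is unbiased for $P(x)$.

If $P$ has degree at most $L$ and $|P|\le M$ on $[-1,1]$, Bernstein's growth inequality gives $|P(z)|\le M(|z|+\sqrt{1+|z|^2})^L\le Me^{L|z|}$ for complex $z$. Apply Cauchy's estimate on a circle of radius $r/L$ and rescale. If $|P|\le M$ on $[x_0-h,x_0+h]$, this gives
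$$|P^{(r)}(x)|\le Me^{L|x-x_0|/h}(eL/h)^r.\tag{6.6}$$

**PROOF OF THEOREM 3.1.** By Theorem 2.1 it suffices to prove the lower bound for $r_n$ and the upper bound for $R_n$. Put
$$t_v=16^{|v|-J}\le1,\qquad m_v=n\nu(v)/4=J/t_v^2,\qquad\varepsilon=16^{-J}/J\ge e^{-4J}.$$

*Step 1: the risk of the MLE.* Let $f\equiv\lambda=1/\nu(\mathscr X)$, so that $E(\lambda)=0$. With $\Pi$ coupled to the sample as before, put $Z=\Pi/n-F$.

We build a set $C$ containing $\top$. Declare the roots active. If $v$ is active and $Z(v)>0$, put $v$ and all its high subtrees into $C$, and activate its low children. If $v$ is active and $Z(v)\le0$, leave out $v$ and all its low subtrees, and activate its high children. The resulting set respects the generating relations, so it is an upper set.

Whether $v$ is active, and whether it belongs to $C$ when it is not active, depend only on the counts at its strict ancestors. Inactive vertices therefore contribute zero to $\mathbb EZ(C)$. Generation $j$ has exactly $k16^j$ active vertices. The Poisson means $n\lambda\nu(v)$ are at least one, so
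$$\mathbb EZ(v)_+\gtrsim(\nu(v)/n)^{1/2}=16^{-|v|-J}/(2k\sqrt J).$$
Summing over the generations gives $r_n\ge\mathbb EZ(C)-n^{-1/2}\gtrsim J^{1/2}16^{-J}$ for large $J$.

*Step 2: an estimator for one tree.* Every $f\in\mathscr F_{\mathscr C}$ satisfies $f\le f(\top)\le1$. Split the Poisson sample into independent counts $Y_v$ and $Y_v'$, each with mean $m_vf(v)$, and let $\bar f(v)=Y_v'/m_v$. Fix $\lambda\in[0,1]$ and one tree, and put $\gamma=66$.

Let $\Omega$ be the event that $|\bar f(v)-f(v)|\le\gamma t_v$ throughout this tree. By Bernstein's inequality,
$$\mathbb P(\Omega^c)\le2\cdot32^{J+1}e^{-\gamma J/3}\lesssim e^{-18J}.\tag{6.7}$$
Let $I_v$ be the interval of all real $x$ such that $|x-\bar f(v)|\le\gamma t_v$ and, for each strict ancestor $u$ of $v$,
$$x\ge\bar f(u)-\gamma t_u\ \text{ if }u\preceq v,\qquad x\le\bar f(u)+\gamma t_u\ \text{ if }v\preceq u.$$
On $\Omega$ we have $f(v)\in I_v$.

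Call $v$ *undecided* if $\lambda$ is an interior point of $I_v$. If $v$ is not undecided, let $P_v$ be one of the polynomials $0$ and $x-\lambda$ which agrees with $(x-\lambda)_+$ on $I_v$.

If $v$ is undecided, let $a_v$ be the distance from $\lambda$ to the nearer endpoint of $I_v$. Keeping that endpoint fixed, extend $I_v$ to an interval $I_v'$ of length $2\gamma t_v$. Let $P_v$ be the best uniform approximation of degree at most $J$ to $(x-\lambda)_+$ on $I_v'$. Then $|P_v|\lesssim1$ on $I_v'$, and
$$\sup_{x\in I_v'}|P_v(x)-(x-\lambda)_+|\lesssim(a_vt_v)^{1/2}/J.\tag{6.8}$$

To see (6.8), write the distance from $x$ to the fixed endpoint as $2\gamma t_vy^2$, with $|y|\le1$. Up to a linear function of $x$, the target is $(a_v-2\gamma t_vy^2)_+$. This is an even function of $y$ with Lipschitz constant $2(2\gamma a_vt_v)^{1/2}$. Jackson's theorem provides an even polynomial of degree at most $2J$ in $y$ with the required error, and this is a polynomial of degree at most $J$ in $x$.

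We estimate $s=k\sum_v\nu(v)(f(v)-\lambda)_+\in[0,8/7]$ by
$$S=k\sum_v\nu(v)\hat P_v(Y_v),$$
where both sums run over the fixed tree.

*Step 3: the bias.* Call $u$ *close* if $|\bar f(u)-\lambda|\le\gamma t_u$. Every undecided vertex $v$ is close. Let $u(v)$ be the first close vertex on the path from the root to $v$. The constraint which $u(v)$ imposes on $I_v$ gives $a_v\le2\gamma t_{u(v)}$.

A strict ancestor $z$ of $u(v)$ is not close. If $\bar f(z)>\lambda+\gamma t_z$, the path must leave $z$ through a low child, since otherwise $I_v\subset(\lambda,\infty)$. If $\bar f(z)<\lambda-\gamma t_z$, it must leave through a high child. So the distinct vertices $u(v)$ are the leaves of a subtree in which each vertex has at most 16 children. Kraft's inequality gives $\sum_u16^{-|u|}\le1$, summed over these leaves. Consequently,
$$\begin{aligned}k\sum_{v\text{ undecided}}\nu(v)(a_vt_v)^{1/2}&\lesssim\sum_uk\nu(u)t_u\sum_{i\ge0}32^i\,256^{-i}\,4^i\\&=2\cdot16^{-J}\sum_u16^{-|u|}\le2\cdot16^{-J}.\end{aligned}$$
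With (6.8) this shows that $|\mathbb E(S\mid Y')-s|\lesssim\varepsilon$ on $\Omega$.

*Step 4: the stochastic error.* On $\Omega$, (6.6) gives $|P_v^{(r)}(f(v))|\lesssim e^J(eJ/t_v)^r$ for undecided $v$. The same bound is immediate for the other vertices. By (6.5) and $m_vt_v^2=J$,
$$\mathbb E(\hat P_v(Y_v)^2\mid Y')\lesssim e^{(2+e^2)J}\le e^{10J}.$$
Minkowski's inequality then gives $\mathbb E(S^2\mid Y')\lesssim e^{10J}$ on $\Omega$.

Let $\bar S$ be $S$ clipped to $[-e^{14J},e^{14J}]$. On $\Omega$, clipping changes the conditional mean by $O(e^{-4J})$. By (6.7), the event $\Omega^c$ contributes $O(e^{-4J})$ to the bias of $\bar S$. Hence $|\mathbb E\bar S-s|\lesssim\varepsilon$.

Estimate $E(\lambda)$ by the average of $\bar S$ over the $k$ trees plus $(4Y_\top/n-\lambda)_+$. The last term has error $O(n^{-1/2})$ in expected sup-norm. The trees are independent, so the average has standard deviation at most $e^{14J}k^{-1/2}\le e^{-8J}$.

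Compute the estimator at the at most $2e^{4J}$ points of $\varepsilon\mathbb Z\cap[0,1]$. Summing the standard deviations shows that the expected maximal error on this grid is $O(\varepsilon)$. Finally, $E$ is Lipschitz with constant $\nu(\mathscr X)\le3$ and vanishes for $\lambda\ge1$. Linear interpolation therefore gives $R_n\lesssim\varepsilon$. □

**PROOF OF THEOREM 2.2.** The upper bound is Theorem 2.1. For large $N$ the lower bound follows from Theorem 3.1 with $J=\lfloor(\log_2N)/70\rfloor$. For bounded $N$ it follows from $r_n\ge R_n$. □

**PROOF OF THEOREM 3.2.** Constants now depend on $d$ and $B$. Put $\varepsilon_n=n^{-1/d}(\log n)^{-(d-1)/d}$.

*Step 1: lower bounds.* Divide $\mathscr X$ into $q^d$ half-open cubes indexed by $\{0,\dots,q-1\}^d$. Some value of the index sum is shared by at least $q^{d-1}/d$ cubes. We call these cubes the layer. They are mutually incomparable.

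First let $f\equiv1$ and $q=\lceil n^{1/d}\rceil$. The cubes with smaller index sum, together with the cubes $Q$ of the layer for which $F_n(Q)>\nu(Q)$, form a member of $\mathscr C$. Since $E(1)=0$, summing over the layer gives
$$r_n\ge\sum_Q\mathbb E(F_n(Q)-\nu(Q))_+=\sum_Q\mathbb E(\nu(Q)-F_n(Q))_+\ge\sum_Q\nu(Q)(1-q^{-d})^n\gtrsim n^{-1/d}.$$

Next let $q=\lfloor(n/\log n)^{1/d}\rfloor$ and $\lambda=3/2$. Let $g$ equal $2$, $3/2$ and $1$ on the cubes whose index sum is smaller than, equal to and larger than that of the layer. Take the cubes of the layer as the sets $A_i$ in Lemma 4.1, with $\delta=\lambda q^{-d}$. Each $g_\theta$ is coordinatewise decreasing with values in $[1,2]$, so its normalization lies in $\mathscr D_B$. Part (i) gives $1/q\lesssim\rho\log n$. As $n^{-1/2}=o(\varepsilon_n)$, we obtain $R_n\gtrsim\varepsilon_n$.

*Step 2: the upper bound for $r_n$.* Theorem 2.3 of Han (2021, arXiv version) states that a countable class of sets with $L_1(F)$-bracketing entropy $O(\epsilon^{-\alpha})$, $\alpha>1$, satisfies $\mathbb E\sup_C|F_n(C)-F(C)|\lesssim n^{-1/(\alpha+1)}$. For $\mathscr C$ the entropy condition holds with $\alpha=d-1$, uniformly over $f\le B$ [Dudley (2014), Section 8.3].

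The supremum defining $E_n$ may be restricted to finite unions of rational boxes anchored at the origin. Hence $\mathbb E\sup(E_n-E)\lesssim n^{-1/d}$. As in the proof of Theorem 2.1, $\mathbb E\sup(E-E_n)\lesssim n^{-1/2}$.

*Step 3: the optimal estimator.* Let $f_j$ be the average of $f$ over the dyadic cubes of side $2^{-j}$, so that $f_0\equiv1$. Fix $t$. In each chain of cubes in the direction $(1,\dots,1)$, at most one cube meets both $\{f>t\}$ and $\{f\le t\}$. There are at most $d2^{j(d-1)}$ chains, so
$$|\nu\{f_j>t\}-\nu\{f>t\}|\le d2^{-j}.\tag{6.9}$$
For absolutely continuous $\varphi$ put $\Delta_j(\varphi)=\int\varphi(f_j)\,d\nu-\int\varphi(f_{j-1})\,d\nu$. Integrating (6.9) against $|\varphi'|$ gives
$$|\Delta_j(\varphi)|\le3d\,2^{-j}\int_0^B|\varphi'(t)|\,dt.\tag{6.10}$$

Let $j_1$ be the smallest $j$ with $2^{-j}\le\varepsilon_n$, and let $\varphi_\lambda(x)=(x-\lambda)_+$. By (6.9), uniformly in $\lambda\in[0,B]$,
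$$E(\lambda)=(1-\lambda)_++\sum_{j=1}^{j_1}\Delta_j(\varphi_\lambda)+O(\varepsilon_n).$$

For each $L\ge1$ there is a polynomial $P_{L,\lambda}$ of degree at most $L$ such that
$$0\le P_{L,\lambda}'\le1\ \text{ on }[-B,2B],\qquad\int_0^B|P_{L,\lambda}'-\varphi_\lambda'|\lesssim1/L.\tag{6.11}$$
To construct its derivative, substitute $x=B/2+(3B/2)\cos\vartheta$ in the step function $\varphi_\lambda'$ and convolve with a Jackson kernel of degree less than $L$. This kernel is even and nonnegative, has integral one, and has first absolute moment $O(1/L)$.

In the Poisson sample, a cube $Q$ of side $2^{-j}$ has a count $Y_Q$ with mean $m_jf_j|_Q$, where $m_j=n2^{-jd}/2$. Put $\eta=1/(12B)$, $y_j=\log(em_j^{-1}\log n)$ and
$$L_j=\begin{cases}\lfloor\eta(m_j\log n)^{1/2}\rfloor&\text{if }m_j\ge\log n,\\ \lfloor\eta(\log n)/y_j\rfloor&\text{if }m_j<\log n.\end{cases}$$
Since $m_{j_1}\gtrsim(\log n)^{1-d}$, we have $\min_{j\le j_1}L_j\to\infty$. Define
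$$\hat E(\lambda)=(1-\lambda)_++\sum_{j=1}^{j_1}\hat\Delta_j(P_{L_j,\lambda}),$$
where $\hat\Delta_j(P)$ arises from $\Delta_j(P)$ by replacing $P(f_i|_Q)$ by $\hat P(Y_Q)$ on each cube of side $2^{-i}$, for $i=j-1,j$.

*Step 4: the bias.* By (6.10) and (6.11), the bias is at most a constant times $\varepsilon_n+\sum_j2^{-j}/L_j$. Let $j_0$ be the largest $j$ with $m_j\ge\log n$, so that $2^{-j_0}/\log n\asymp\varepsilon_n$.

For $j\le j_0$ the summands are of order $2^{j(d/2-1)}(n\log n)^{-1/2}$. They increase geometrically because $d\ge3$, and the last is of order $\varepsilon_n$. For $j=j_0+i$ with $i\ge1$ we have $y_j\lesssim i$, so the summand is $O(i2^{-i}\varepsilon_n)$. The bias is therefore $O(\varepsilon_n)$.

*Step 5: the stochastic error.* For $x\in[0,B]$ and $r\ge1$, applying (6.6) to $P_{L,\lambda}'$ on $[x-1,x+1]$ gives $|P_{L,\lambda}^{(r)}(x)|\le(eL)^{r-1}$. Let $Q$ have side $2^{-i}$ with $i\in\{j-1,j\}$, and put $z_j=2e^2BL_j^2/m_j$. By (6.5) and the inequalities of Minkowski and Cauchy–Schwarz,
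$$\mathbb E\sup_\lambda\big|\hat P_{L_j,\lambda}(Y_Q)-P_{L_j,\lambda}(f_i|_Q)\big|^2\le\frac{2B}{m_i}\sum_{r=0}^{L_j}\frac{z_j^r}{r!}.$$
If $m_j\ge\log n$, the sum is at most $e^{z_j}\le n^{1/6}$. Otherwise $z_j/L_j\le e^{y_j}$ and $y_j\ge1$, so the sum is at most $e^{(1+y_j)L_j}\le n^{2\eta}\le n^{1/6}$.

For independent centered random vectors $\xi_Q$ in $\mathbb R^p$, symmetrization gives
$$\mathbb E\Big\|\sum_Q\xi_Q\Big\|_\infty\lesssim\Big(\log(2p)\sum_Q\mathbb E\|\xi_Q\|_\infty^2\Big)^{1/2}.$$
Apply this on a grid of mesh $\varepsilon_n$ in $[0,B]$, to each of the $2j_1=O(\log n)$ sums over cubes. Each sum has $2^{id}$ terms with weights $2^{-id}$, and $2^{-id}/m_i=2/n$. The expected maximal stochastic error on the grid is thus $O((\log n)^{3/2}n^{-5/12})=o(\varepsilon_n)$. Since $E$ is 1-Lipschitz and vanishes beyond $B$, interpolation gives $R_n\lesssim\varepsilon_n$. □

## REFERENCES

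AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BUTUCEA, C., MOUGEOT, M. and TRIBOULEY, K. (2007). Functional approach for excess mass estimation in the density model. *Electron. J. Stat.* **1** 449–472.

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

DUDLEY, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge Univ. Press.

HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671. arXiv:1905.12823.

HAN, Q., WANG, T., CHATTERJEE, S. and SAMWORTH, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47** 2440–2471.

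HAN, Y., JIAO, J. and WEISSMAN, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Proc. 31st Conference on Learning Theory.*

HARTIGAN, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

JIAO, J., HAN, Y. and WEISSMAN, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* **64** 6672–6706.

KIEFER, J. and WOLFOWITZ, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

KLEITMAN, D. J. and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41** 167–172.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

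LINIAL, N. and SAKS, M. (1985). Searching ordered structures. *J. Algorithms* **6** 86–103.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

POLONIK, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

RUBINFELD, R. and VASILYAN, A. (2020). Monotone probability distributions over the Boolean cube can be learned with sublinear samples. arXiv:2002.03415.

TALAGRAND, M. (1996). How much are increasing sets positively correlated? *Combinatorica* **16** 243–258.

VALIANT, G. and VALIANT, P. (2011). The power of linear estimators. In *Proc. 52nd IEEE Symposium on Foundations of Computer Science* 403–412.
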